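# A short proof of the learning theorem for probabilistic residual automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esposito, Lemay, Denis and Dupont proved that their algorithm `lmpPRFA` identifies any language generated by a probabilistic residual finite state automaton (PRFA), in polynomial time, from a characteristic sample of exact probabilities. We give a shorter, self-contained proof. The states of the output are identified by looking at the least word on which the algorithm could go wrong, and its weights are justified by a single identity. No automaton has to be constructed beforehand, so the intrinsic characterization of PRFA languages becomes a corollary.

## Introduction

To infer a probabilistic automaton, one has to find its states as well as its weights. The residual languages of the target, that is, its conditional distributions after a prefix, are natural candidates for the states. A deterministic automaton needs one state for each of them. A PRFA only needs enough of them to obtain the others as mixtures.

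PRFA were introduced by Esposito, Lemay, Denis and Dupont [1], whose main result (Theorem 6) is that `lmpPRFA` identifies them. Their proof starts from a known automaton and shows that the algorithm rebuilds it. They establish that a PRFA language has a unique base, build an automaton on that base, and appeal to the same argument for a second automaton on a prefixial set of words. They then follow the algorithm with two loop invariants, one for the states and one for the waiting words. The properties of the prefixial set that they need are stated without proof.

The closest later work concerns rational stochastic languages. Denis and Esposito [2, Proposition 19] reprove the characterization of PRFA languages by means of unnormalized residuals and the stable semimodules of Fliess and Jacob. Denis, Esposito and Habrard [3] analyse a variant of the algorithm with signed weights and random samples, again by comparison with an automaton described in advance. The tools used below are classical over a field: a prefix-closed basis of rows of the Hankel matrix, a basis of columns, and the passage from linear relations between rows to an automaton ([4]; see also [5], [6]). The contribution of this note is to arrange them so that the base, the two preliminary automata and the loop invariants all become unnecessary.

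Section 1 fixes the notation. Section 2 proves the one lemma we need about residual languages. Section 3 bounds the size of a characteristic sample and proves the learning theorem. Section 4 deduces the characterization. The numbered definitions and the algorithm come from [1], but none of its results is used. The only result quoted is polynomial-time linear programming, which serves for the running time alone.

## 1 Stochastic Languages and Residual Automata

Let $\Sigma$ be a finite alphabet. Words are ordered by length, then lexicographically. Thus each word has finitely many predecessors, and $u<v$ implies $ux<vx$. For $X\subseteq\Sigma^*$, we write $X_{<v}=\{u\in X\mid u<v\}$, and $X_{\le v}$ likewise. The set $X$ is *prefixial* if it contains the prefixes of its elements.

A *stochastic language* is a probability distribution $L$ on $\Sigma^*$. We put $h(u)=\sum_w L(uw)$ and call $u$ *live* if $h(u)>0$. The *residual* of a live word $u$ is the stochastic language
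$$u^{-1}L:\ w\mapsto L(uw)/h(u).$$
A finite set of live words is a *finite residual generator* of $L$ if every residual of $L$ is a convex combination of theirs.

A *probabilistic automaton* $\langle\Sigma,Q,\varphi,\iota,\tau\rangle$ has a finite set $Q$ of states and nonnegative transition, initial and terminal weights such that
$$\sum_q\iota(q)=1,\qquad \tau(q)+\sum_{a,q'}\varphi(q,a,q')=1\quad(q\in Q).$$
Each reachable state must lead to a state of positive terminal weight. Let $M_a$ be the matrix $(\varphi(q,a,q'))_{q,q'}$, and let $M_w$ be the product of these matrices along $w$. The state $q$ generates $p_q:w\mapsto(M_w\tau)_q$, and the automaton generates $\sum_q\iota(q)p_q$.

**Definition 1.** A *PRFA* is a probabilistic automaton in which each $p_q$ is a residual of the generated language. It is a *prefix PRFA* if $Q$ is a prefixial set of words and $\varphi(u,a,q)>0$ only when $q=ua$, or when $ua\notin Q$ and $q<ua$.

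## 2 The minimal prefix set

From now on, $L$ is any stochastic language.

**Definition 2.** The *minimal prefix set* $P=Pm(L)$ consists of the live words whose residual is not a convex combination of residuals of smaller words. In particular, $\varepsilon\in P$. The *kernel* is
$$K=\{\varepsilon\}\cup\{ua\mid u\in P,\ a\in\Sigma,\ ua\text{ live}\}.$$
A *minimal prefix PRFA of $L$* is a prefix PRFA that has state set $P$ and generates $L$.

It is easier to work without normalizing. The *row* of a word $u$ is the function $L_u:w\mapsto L(uw)$. It equals $h(u)\,u^{-1}L$ if $u$ is live, and $0$ otherwise. For a finite set of words $U$, let $C(U)$ be the set of nonnegative linear combinations of their rows, with $C(\emptyset)=\{0\}$. For live $v$,
$$v^{-1}L\text{ is a convex combination of residuals of words of }U\iff L_v\in C(U).\tag{1}$$
Indeed, one passes between rows and residuals by rescaling the coefficients. The coefficients of the residuals then add up to $1$ automatically, since every residual has total mass $1$. As the other words have row $0$, we get for every word $v$
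$$v\notin P\iff L_v\in C(\Sigma^*_{<v}).\tag{2}$$

**Lemma 1.**

(a) *$P$ is prefixial, and hence $P\subseteq K$.*

(b) *$v\notin P$ if and only if $L_v\in C(P_{<v})$.*

(c) *If a PRFA generates $L$, then $L$ has a finite residual generator. If $L$ has a finite residual generator, then $P$ is finite.*

*Proof.* (a) A relation $L_v=\sum_{u<v}c_uL_u$ gives $L_{vx}=\sum_{u<v}c_uL_{ux}$, where $ux<vx$. By (2), $v\notin P$ implies $vx\notin P$.

(b) By (2) and induction on $u$, each row $L_u$ lies in $C(P_{\le u})$. So $C(\Sigma^*_{<v})=C(P_{<v})$, and (2) applies.

(c) If $p_q=u_q^{-1}L$ for each state $q$, then $L_v=\sum_q(\iota M_v)_q\,u_q^{-1}L$ for every $v$. By (1), the words $u_q$ form a generator. Finally, a word larger than all the words of a generator cannot lie in $P$. □

## 3 Learning PRFA

### 3.1 Characteristic samples

**Definition 3.** A *rich sample* is a finite set $S$ of words, each word $u$ being supplied with the number $h(u)$. When $U\cup\{v\}$ consists of live words of $S$, the system $E_S(v,U)$ asks for a probability vector $(\alpha_u)_{u\in U}$ such that
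$$\frac{h(vw)}{h(v)}=\sum_{u\in U}\alpha_u\frac{h(uw)}{h(u)}\qquad\text{for all }w\text{ with }(U\cup\{v\})w\subseteq S.\tag{3}$$
The sample is *characteristic* if $K\subseteq S$ and, for each $v\in K$, the solutions of $E_S(v,P_{<v})$ are exactly the probability vectors satisfying $v^{-1}L=\sum_{u\in P_{<v}}\alpha_u\,u^{-1}L$.

One set of suffixes serves for all these systems at once.

**Lemma 2.** *If $P$ has $n<\infty$ elements, there is a set $T$ of at most $n$ words such that every rich sample containing $KT=\{vw\mid v\in K,\ w\in T\}$ is characteristic. In particular, $L$ has a characteristic sample of at most $n(1+n|\Sigma|)$ words.*

*Proof.* By Lemma 1(b), the rows span a vector space $V$ of dimension at most $n$. The linear forms $\lambda_w(f)=\sum_xf(wx)$ separate the points of $V$, because $f(w)=\lambda_w(f)-\sum_a\lambda_{wa}(f)$. So they include a basis $(\lambda_w)_{w\in T}$ of the dual of $V$. As $\lambda_\varepsilon(L)=1$, we may take $\varepsilon\in T$.

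Let $S\supseteq KT$, so that $S\supseteq K$. For $v\in K$ and $U=P_{<v}\subseteq K$, the equations (3) read $\lambda_w(g)=0$, where
$$g=v^{-1}L-\sum_{u\in U}\alpha_u\,u^{-1}L\in V.$$
Every $w\in T$ occurs among them, so they hold if and only if $g=0$. □

This is the bound $O(|Pm(L)|^2|\Sigma|)$ of [1, Lemma 1]. There, equations are chosen separately for each $v$ and then counted, although one equation involves several sample words. With a common $T$, the words are counted directly.

### 3.2 The algorithm

Here is the algorithm of [1], written so that its two branches share one assignment. Weights that are never assigned are $0$.

```text
lmpPRFA
input : a rich sample S
output: an automaton ⟨Σ, Q, φ, ι, τ⟩

Q ← {ε};  ι(ε) ← 1;  W ← {a ∈ Σ | a ∈ S, a live}
while W ≠ ∅ do
    remove the least word v = ua from W        (a ∈ Σ)
    if E_S(v, Q) has a solution then
        α ← any solution
    else
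        add v to Q, and add to W the live words vb ∈ S  (b ∈ Σ)
        α ← the probability vector concentrated on v
    for all q ∈ Q do  φ(u, a, q) ← α_q · h(v)/h(u)
for all u ∈ Q do  τ(u) ← 1 − (sum of φ(u, a, q) over all a and q)
```

For the running time, the numbers in $S$ are taken to be rationals written in binary. We use Khachiyan's theorem [7]: given a rational system of linear equations and inequalities, one can find a solution, or report that there is none, in time polynomial in its binary length. The rest of the proof, including the bounds on the number and dimensions of the systems, holds for arbitrary real probabilities.

**Theorem 1** ([1, Theorem 6]). *Let $S$ be a characteristic sample of $L$. On input $S$, whichever solutions it picks, `lmpPRFA` returns a minimal prefix PRFA of $L$ in time polynomial in the size of $S$.*

By Lemmas 1(c) and 2, every language generated by a PRFA has such a sample. The theorem does not assume that $L$ is generated by any automaton.

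*Proof.* **Running time.** Each round removes the least word of $W$ and inserts only longer words. The tested words therefore form an increasing sequence in $S$, and there are at most $|S|$ rounds. Each round solves one system with at most $|S|$ nonnegative unknowns and $|S|+1$ equations, whose coefficients are quotients of input numbers. Hence the time is polynomial.

Let $Q$ now denote the final state set. By construction it is a prefixial set of live words, and the tested words are the live words $ua\in S$ with $u\in Q$. Since they come in increasing order, each tested word $v$ is tested once, against $Q_{<v}$.

**The state set is $P$.** Suppose not, and let $v$ be the least word lying in exactly one of $P$ and $Q$. Both are prefixial sets of live words containing $\varepsilon$. So $v=ua$ is live and $u$ lies in one of the two sets, hence in both by minimality. It follows that $v\in K\subseteq S$, and that $v$ was tested against $Q_{<v}=P_{<v}$. By Definition 3, (1) and Lemma 1(b),
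$$v\notin Q\iff E_S(v,P_{<v})\text{ has a solution}\iff L_v\in C(P_{<v})\iff v\notin P.$$
This contradicts the choice of $v$.

**Each state $u$ generates $u^{-1}L$.** Let $u\in Q=P$ and $a\in\Sigma$. If $ua$ is live, it lies in $K$ and was tested against $P_{<ua}$. The vector $\alpha$ chosen in that round satisfies $(ua)^{-1}L=\sum_q\alpha_q\,q^{-1}L$. In the first branch this holds because $S$ is characteristic, and in the second it is trivial. Multiplying by $h(ua)/h(u)$ gives
$$(u^{-1}L)(aw)=\sum_{q\in Q}\varphi(u,a,q)\,(q^{-1}L)(w)\qquad(w\in\Sigma^*).\tag{4}$$
If $ua$ is not live, (4) still holds, both sides being $0$.

Summing (4) over $a$ and $w$ gives $1-(u^{-1}L)(\varepsilon)=1-\tau(u)$. The column vector $f(w)=\big((u^{-1}L)(w)\big)_{u\in Q}$ thus satisfies $f(\varepsilon)=\tau$ and $f(aw)=M_af(w)$. Hence $f(w)=M_w\tau$, that is, $p_u=u^{-1}L$.

In particular, $\tau\ge0$, and every state leads to a terminal state because $p_u\ne0$. So the output is a PRFA, and it generates $p_\varepsilon=L$. A transition from $u$ on $a$ goes to $ua$ if $ua\in Q$, and into $Q_{<ua}$ otherwise. The output is therefore a prefix PRFA with state set $P$. □

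*Example 1.* Let $\Sigma=\{a\}$ and $L(a^k)=F_k/2^{k+1}$, where $F_0=0,F_1=1,\dots$ are the Fibonacci numbers. Then $h(a^k)=F_{k+2}/2^k$ and $L_{aa}=\frac14L_\varepsilon+\frac12L_a$. Here $P=\{\varepsilon,a\}$, and $T=\{\varepsilon,a\}$ gives the sample
$$h(\varepsilon)=1,\quad h(a)=1,\quad h(aa)=\tfrac34,\quad h(aaa)=\tfrac58 .$$
The test of $a$ requires both $\alpha_\varepsilon=1$ and $\alpha_\varepsilon=\frac34$, so $a$ becomes a state. The test of $aa$ requires $\alpha_\varepsilon+\frac34\alpha_a=\frac56$ and has the solution $(\frac13,\frac23)$. The output has
$$\varphi(\varepsilon,a,a)=1,\quad\varphi(a,a,\varepsilon)=\tfrac14,\quad\varphi(a,a,a)=\tfrac12,\quad\tau(a)=\tfrac14 .$$
The ratios $h(a^{k+1})/h(a^k)$ are pairwise distinct, so $L$ has infinitely many residuals and no deterministic automaton generates it.

## 4 Characterization of PRFA languages

Since the proof of Theorem 1 did not start from an automaton, it also shows that one exists. This yields [1, Theorem 4], which is the equivalence of the first two conditions below.

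**Theorem 2.** *For a stochastic language $L$, the following are equivalent:*

1. *$L$ is generated by a PRFA;*
2. *$L$ has a finite residual generator;*
3. *$Pm(L)$ is finite;*
4. *$L$ has a finite characteristic sample.*

*Proof.* Lemma 1(c) gives $1\Rightarrow2\Rightarrow3$, Lemma 2 gives $3\Rightarrow4$, and Theorem 1 gives $4\Rightarrow1$. □

*Example 2* (from [2]). Let $r(a^k)=2^{-k-1}$ and $s(a^k)=3\cdot4^{-k-1}$. A two-state probabilistic automaton generates $L=(r+s)/2$. The residuals $(a^k)^{-1}L=(2^kr+s)/(2^k+1)$ move strictly monotonically along a segment. Hence $Pm(L)=a^*$, and no PRFA generates $L$.

## Conclusion

The learning theorem for PRFA rests on two facts. A nonnegative relation between rows survives when a suffix is appended to the words, which determines the states. The relations found by the algorithm are the recurrence (4) of its own output, which determines the generated language. The existence of minimal prefix PRFA and the characterization of PRFA languages need no separate construction. As in [1], the probabilities are assumed to be exact; learning from random samples is studied in [3] and [8].

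## References

1. Esposito, Y., Lemay, A., Denis, F., Dupont, P.: Learning probabilistic residual finite state automata. In: ICGI 2002. Volume 2484 of LNAI, Springer (2002) 77–91
2. Denis, F., Esposito, Y.: Rational stochastic languages. arXiv:cs/0602093 (2006)
3. Denis, F., Esposito, Y., Habrard, A.: Learning rational stochastic languages. arXiv:cs/0602062 (2006)
4. Schützenberger, M.P.: On the definition of a family of automata. Information and Control **4** (1961) 245–270
5. Berstel, J., Reutenauer, C.: Rational Series and Their Languages. Springer (1988)
6. Kiefer, S.: Notes on equivalence and minimization of weighted automata. arXiv:2009.01217 (2020)
7. Khachiyan, L.G.: A polynomial algorithm in linear programming. Soviet Mathematics Doklady **20** (1979) 191–194
8. Denis, F., Esposito, Y.: Learning classes of probabilistic automata. In: COLT 2004, Springer (2004)
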